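\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ran}{Ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sb}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\title[Toeplitz products on Anosov manifolds]{Spectrum of the product of Toeplitz matrices on Anosov manifolds and large deviations for random waves}
\author{Claude}
\date{Autonomous unpublished manuscript}

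\begin{document}

\begin{abstract}
Let $M$ be a closed connected Riemannian manifold of dimension at least two with Anosov geodesic flow, and let $T_n(f)$ be the compression of a function $f$ to the first $n+1$ Laplace eigenfunctions. For real continuous $f$ and $g$ with $g\geq0$, we prove that the spectrum of $T_n(f)T_n(g)$ converges, with no exceptional subsequence. The limit is the closure of the union of the spectra of the classical Toeplitz products carried by the closed geodesics. In contrast with the case of the circle, this set is always an interval. We deduce a large deviation principle for quadratic forms of Gaussian random waves on $M$. The proof rests on a Nehari theorem for Anosov geodesic flows. An example on a torus of revolution shows that the formula for the limit can fail when the flow is not Anosov.
\end{abstract}

\maketitle

\section{Introduction}

Let $M$ be a smooth compact connected Riemannian manifold of dimension $d$, without boundary, and set $\Lambda=\sqrt{-\Delta}$. We fix a real orthonormal basis $(e_j)_{j\geq0}$ of $L^2(M)$ with $\Lambda e_j=\omega_je_j$ and $\omega_0\leq\omega_1\leq\cdots$. If $\Pi_n$ is the orthogonal projection on the span of $e_0,\ldots,e_n$, the Toeplitz matrix of a function $f$ is
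\begin{equation*}
T_n(f)=\Pi_nf\Pi_n=\Big(\int_Mfe_ie_j\Big)_{0\leq i,j\leq n}.
\end{equation*}
When $M$ is a circle and $n$ is even, this is the usual Toeplitz matrix written in another basis.

Szeg\H{o}'s theorem was extended to this setting by Widom \cite{Wi} and Guillemin \cite{Gu} (see also Laptev and Safarov \cite{LS}). For real continuous $f,g$ with $g\geq0$, the eigenvalues $\lambda_0^n,\ldots,\lambda_n^n$ of $T_n(f)T_n(g)$ satisfy
\begin{equation}\label{szego}
\frac1n\sum_{k=0}^n\varphi(\lambda_k^n)\longrightarrow\frac1{|M|}\int_M\varphi(fg),\qquad\varphi\in C^0(\R).
\end{equation}
This law does not see the eigenvalues lying outside the range of $fg$. Yet a single one of them can change the large deviations of the associated Gaussian quadratic form, as shown by Bercu, Gamboa and Rouault \cite{BGR} (see also Bryc and Dembo \cite{BD}). On the circle, these eigenvalues are understood. Bercu, Bony and Bruneau \cite{BBB} proved by semi-classical methods that the spectrum of $T_n(f)T_n(g)$ tends to that of the product $T(f)T(g)$ of the Toeplitz operators on the Hardy space. This also follows from the work of Roch and Silbermann \cite{RS}. The limit consists of the range of $fg$ and of isolated eigenvalues. On curved manifolds of higher dimension, the closest results that we know concern traces and determinants. For instance, Guillemin and Okikiolu \cite{GO} express the second Szeg\H{o} term on a Zoll manifold through Fourier coefficients along the geodesics. We are not aware of an earlier convergence result for the extreme eigenvalues on a negatively curved manifold.

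The difficulty comes from the sharp cut-off. The projection $\Pi_n$ separates frequencies whose mean spacing is of order $\omega_n^{1-d}$, far below the resolution of Egorov's theorem. The few eigenfunctions next to the cut are negligible in a trace, but they may change the spectrum by an amount of order one. Example \ref{ex2} shows that this really happens, through tunnelling.

We solve the problem here when $d\geq2$ and the geodesic flow is Anosov, which includes all manifolds of negative sectional curvature. The spectrum of $T_n(f)T_n(g)$ then converges, its limit is obtained by collecting the limits of \cite{BBB} over all closed geodesics, and it has no gap. Nothing is assumed on the spacing or on the multiplicity of the $\omega_j$. This yields a large deviation principle for random waves, and the exact limits of $\Vert[\Pi_n,f]\Vert$ and of the weighted norms of $\Pi_n$.

The proof has three parts. Quasimodes along geodesics show that the expected points are in the limit. To exclude the others, we construct pseudodifferential operators which leave the range of every $\Pi_n$ invariant, and which therefore need no information on the eigenfunctions. Their existence is an analogue of the theorems of Nehari \cite{Ne} and of Cotlar and Sadosky \cite{CS}. In dual form, it says that the analytic measures of Forelli \cite{Fo} with total mass zero can be tested on closed orbits, in the spirit of Sigmund's theorem \cite{Si} on invariant measures. The main step glues pieces of orbits with the help of the conformal map onto a convex polygon. Finally, gaps are ruled out by a winding number argument, which is inspired by the bulk-edge correspondence \cite{KRS}. Toeplitz operators along the orbits of a flow, and their link with winding numbers, were studied by Curto, Muhly and Xia \cite{CMX}.

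Section \ref{s2} contains the statements and Section \ref{s3} the probabilistic application. The tools are collected in Section \ref{s4}. We prove the main theorem in Section \ref{s5} and the remaining statements of Section \ref{s2} in Section \ref{s6}. The Nehari theorem is established in Section \ref{s7}.

\section{Main results on Toeplitz operators}\label{s2}

Let $\phi_t$ be the geodesic flow on the unit tangent bundle $SM$. Functions on $M$ are regarded as functions on $SM$. \emph{Except in Example \ref{ex2}, we assume from now on that $d\geq2$ and that $\phi_t$ is Anosov.}

A closed geodesic is a periodic orbit $\gamma:\R/\ell\Z\to SM$, not necessarily primitive, and we write $f_\gamma=f\circ\gamma$. On a circle or on the line, $P$ is the projection on the Hardy space $H^2$ of functions with non-negative frequencies, and $T(f)=PfP$ acts on $H^2$. The matrices $T_n(f)$ act on $\ran\Pi_n$. For real $f$ and $g\geq0$, the product $T(f)T(g)$ has the same spectrum as the self-adjoint operator $T(g)^{1/2}T(f)T(g)^{1/2}$, and likewise for $T_n$ (see \cite[Lemma 2.1]{BBB}). We can thus define a compact subset of $\R$ by
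\begin{equation*}
\Sigma(f,g)=\overline{\bigcup_\gamma\sigma\big(T(f_\gamma)T(g_\gamma)\big)},
\end{equation*}
where $\gamma$ runs over the closed geodesics. Let $\lambda_{\min}(f,g)$ and $\lambda_{\max}(f,g)$ be its minimum and its maximum. Let $\lambda^n_{\min}(f,g)$ and $\lambda^n_{\max}(f,g)$ be the extreme eigenvalues of $T_n(f)T_n(g)$.

\begin{theorem}\label{t1}
Let $M$ have Anosov geodesic flow and let $f,g\in C^0(M,\R)$ with $g\geq0$. Then
\begin{equation*}
\lim_{n\to\infty}\lambda^n_{\max}(f,g)=\lambda_{\max}(f,g)\qquad\text{and}\qquad\lim_{n\to\infty}\lambda^n_{\min}(f,g)=\lambda_{\min}(f,g).
\end{equation*}
\end{theorem}

This is a consequence of our main result, which describes the whole spectrum.

\begin{theorem}\label{t2}
Let $M$ have Anosov geodesic flow and let $f,g\in C^0(M,\R)$ with $g\geq0$. The following four conditions on $\lambda\in\R$ are equivalent:

i) $\lambda\in\Sigma(f,g)$,

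ii) $\lim_{n\to\infty}\dist\big(\lambda,\sigma(T_n(f)T_n(g))\big)=0$,

iii) $\liminf_{n\to\infty}\dist\big(\lambda,\sigma(T_n(f)T_n(g))\big)=0$,

iv) $\lambda_{\min}(f,g)\leq\lambda\leq\lambda_{\max}(f,g)$.

\noindent
In other words, $\Sigma(f,g)$ is an interval and $\sigma(T_n(f)T_n(g))$ converges to it in the Hausdorff metric.
\end{theorem}

Each closed geodesic gives a lower bound for $\lambda_{\max}(f,g)$. Upper bounds come from functions which are analytic along the flow. We write $\widehat\rho(\xi)=\int\rho(t)e^{-it\xi}dt$, and we let $\cA\subset C^0(SM)$ be the complex linear span of the constants and of the functions
\begin{equation}\label{defA}
k_\rho=\int_\R\rho(t)\,k\circ\phi_t\,dt,\qquad k\in C^0(SM),\quad\widehat\rho\in C_0^\infty(]-\infty,0[).
\end{equation}
Along each orbit, $k_\rho$ has only positive frequencies.

\begin{theorem}\label{t3}
In the setting of Theorem \ref{t2}, suppose that $g>0$ and $\sup(fg)>0$. Then
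\begin{equation*}
\lambda_{\max}(f,g)=\inf\Big\{\lambda>0;\ \text{there is }h\in\cA\text{ with }|1-gh|^2\leq1-\frac{fg}\lambda\text{ on }SM\Big\}.
\end{equation*}
\end{theorem}

If $\sup(fg)\leq0$, we simply have $\lambda_{\max}(f,g)=\sup(fg)$. Moreover $\lambda_{\min}(f,g)=-\lambda_{\max}(-f,g)$. The next statement involves the spectral projections alone.

\begin{corollary}\label{c1}
Let $M$ have Anosov geodesic flow and let $f,g\in C^0(M,\R)$ with $g>0$. Then
\begin{equation*}
\lim_{n\to\infty}\Vert[\Pi_n,f]\Vert=\sup_\gamma\Vert(1-P)f_\gamma P\Vert\qquad\text{and}\qquad\lim_{n\to\infty}\Vert\Pi_n\Vert_{L^2(g)}=\sup_\gamma\Vert P\Vert_{L^2(g_\gamma)},
\end{equation*}
where $\Vert\cdot\Vert_{L^2(g)}$ is the operator norm on the $L^2$ space with weight $g$.
\end{corollary}

In our first example, the range of $fg$ is a single point while the limit spectrum has non-empty interior.

\begin{example}\label{ex1}
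Let $M$ be a compact hyperbolic surface and let $g$ be continuous with $1\leq g\leq3$. Suppose that $g=1$ on one closed geodesic and $g=3$ on another. Then $\Sigma(1/g,g)=[1,4/3]$.
\end{example}

The second one shows that some assumption on the flow is needed. For $x\in SM$, we write $f_x(s)=f(\phi_sx)$, $s\in\R$.

\begin{example}\label{ex2}
Let $M=(\R/2\pi\Z)^2$ with the metric $dr^2+(1+\cos^2r)\,d\vartheta^2$. For $g=2+\cos r$ and $f=1/g$, we have
\begin{equation*}
\limsup_{n\to\infty}\lambda^n_{\max}(f,g)\geq\frac43>\sup_{x\in SM}\max\sigma\big(T(f_x)T(g_x)\big)\geq\lambda_{\max}(f,g).
\end{equation*}
Thus Theorem \ref{t1} fails on this torus, even if the non-closed geodesics are taken into account.
\end{example}

\section{Application in probability}\label{s3}

Let $\xi$ be a real white noise on $M$ and let $g\geq0$ be continuous. The random wave $X_n=\Pi_n(\sqrt g\,\xi)$ is the low-frequency part of a noise with variance profile $g$. Its coordinates in the basis $(e_j)$ form a centered Gaussian vector with covariance $T_n(g)$. For $f\in C^0(M,\R)$, set
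\begin{equation*}
\cW_n(f)=\frac1n\int_MfX_n^2.
\end{equation*}
This is the counterpart on $M$ of the integrated periodogram of a stationary Gaussian sequence with spectral density $g$. Diagonalizing $T_n(g)^{1/2}T_n(f)T_n(g)^{1/2}$, we see that $\cW_n(f)$ has the law of
\begin{equation}\label{chi2}
\frac1n\sum_{k=0}^n\lambda_k^nZ_k^2,
\end{equation}
with independent standard Gaussian variables $Z_k$. Define
\begin{equation}\label{rate}
J_{f,g}(y)=\sup\Big\{ty+\frac1{2|M|}\int_M\log(1-2tfg);\ \ 2t\lambda_{\min}(f,g)<1,\ 2t\lambda_{\max}(f,g)<1\Big\}.
\end{equation}

\begin{corollary}\label{c2}
Let $M$ have Anosov geodesic flow and let $f,g\in C^0(M,\R)$ with $g\geq0$. Then $(\cW_n(f))$ satisfies the large deviation principle with speed $n$ and good rate function $J_{f,g}$. That is, for every Borel set $B\subset\R$,
\begin{equation*}
-\inf_{\mathring B}J_{f,g}\leq\liminf_{n\to\infty}\frac1n\log\mathbb P(\cW_n(f)\in B)\leq\limsup_{n\to\infty}\frac1n\log\mathbb P(\cW_n(f)\in B)\leq-\inf_{\overline B}J_{f,g}.
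\end{equation*}
\end{corollary}

\begin{proof}
Consider a sum \eqref{chi2} whose weights have a limiting distribution $m$ and whose smallest and largest weights tend to finite limits $\lambda_\pm$. By \cite[Theorem 1]{BGR}, it satisfies the large deviation principle. The rate is the Legendre transform of $-\frac12\int\log(1-2t\lambda)\,dm(\lambda)$ restricted to $\{2t\lambda_\pm<1\}$. So the corollary follows from Theorem \ref{t1} and \eqref{szego}.

Let us recall why \eqref{szego} holds. If $f$ is smooth, $[\Lambda,f]$ is bounded, so that $\Vert(1-\Pi_n)fe_j\Vert\leq C/(\omega_n-\omega_j)$ when $\omega_j<\omega_n$. By Weyl's law, the Hilbert--Schmidt norm of $(1-\Pi_n)f\Pi_n$ is $o(\sqrt n)$, and this extends to continuous $f$ by approximation. Hence $\tr(T_n(f)T_n(g))^k=\tr T_n((fg)^k)+o(n)$. The local Weyl law gives \eqref{szego} for polynomials, and thus for all $\varphi$.
\end{proof}

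\begin{remark}
If $\lambda_{\max}(f,g)>\sup(fg)$, the rate function is affine near $+\infty$ with slope $1/(2\lambda_{\max}(f,g))$. In Example \ref{ex1}, it equals $\frac12(y-1-\log y)$ for $0<y\leq4$ and $\frac38y-\log2$ for $y\geq4$.
\end{remark}

\section{Toeplitz operators and the geodesic flow}\label{s4}

\subsection{A Hankel form}\label{s41}

Let $Q\neq0$ be an orthogonal projection in some $L^2$ space, and let $f,g$ be bounded real functions with $g\geq0$. On $\ran Q$, we set $T_Q(f)=QfQ$ and
\begin{equation*}
A_Q(f,g)=T_Q(g)^{1/2}T_Q(f)T_Q(g)^{1/2}.
\end{equation*}
We abbreviate $A_n=A_{\Pi_n}(f,g)$, $A_\gamma=A_P(f_\gamma,g_\gamma)$ and $A_x=A_P(f_x,g_x)$.

Adding $\eps\in\,]0,1[$ to $f$ or to $g$ changes $A_Q$ by $O(\sqrt\eps)$ in norm, uniformly in $Q$. Therefore the spectra, and the set $\Sigma(f,g)$, move by $O(\sqrt\eps)$ in the Hausdorff metric. Since a limit of intervals is an interval, \emph{it is enough to prove Theorem \ref{t2} when $g>0$}.

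For positive weights $a,b$, let $\Vert u\Vert_a^2=\int a|u|^2$ and
\begin{equation*}
\kappa_Q(c;a,b)=\sup\big\{|\langle cu,v\rangle|;\ u\in\ran Q,\ v\in\ker Q,\ \Vert u\Vert_a\leq1,\ \Vert v\Vert_b\leq1\big\}.
\end{equation*}

\begin{lemma}\label{hankel}
Suppose that $\inf g>0$.

i) If $\sup(fg)\leq0$, then $A_Q(f,g)\leq\sup(fg)$.

ii) Let $\lambda>\max(0,\sup(fg))$, $a=\lambda/g-f$ and $b=\lambda/g$. Then $A_Q(f,g)\leq\lambda$ if and only if $\kappa_Q(b;a,b)\leq1$.
\end{lemma}

\begin{proof}
The inequality $A_Q\leq\lambda$ means $T_Q(f)\leq\lambda T_Q(g)^{-1}$. For $u\in\ran Q$,
\begin{equation}\label{schur}
\langle T_Q(g)^{-1}u,u\rangle=\min_{v\in\ker Q}\Vert u+v\Vert^2_{1/g},
\end{equation}
the minimum being reached at $u+v=gT_Q(g)^{-1}u$. In particular $T_Q(g)^{-1}\leq T_Q(1/g)$. For $\lambda=\sup(fg)\leq0$, we get $T_Q(f)\leq\lambda T_Q(1/g)\leq\lambda T_Q(g)^{-1}$, which is i). In case ii), \eqref{schur} shows that $A_Q\leq\lambda$ if and only if $\Vert u\Vert_a^2+2\re\langle bu,v\rangle+\Vert v\Vert_b^2\geq0$ for all $u\in\ran Q$ and $v\in\ker Q$. This is equivalent to $\kappa_Q(b;a,b)\leq1$.
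\end{proof}

On a circle, let $H_0^1$ be the space of integrable functions with strictly positive frequencies. For continuous $c$ and continuous $a,b>0$,
\begin{equation}\label{fact}
\kappa_P(c;a,b)=\sup\Big\{\Big|\int cF\Big|;\ F\in H_0^1,\ \int\sqrt{ab}\,|F|\leq1\Big\}.
\end{equation}
Indeed, $u\overline v\in H^1_0$ if $u\in H^2$ and $v\perp H^2$. Conversely, for $F\neq0$ in $H_0^1$, take for $u$ the outer function with $|u|^2=\sqrt{b/a}\,|F|$ and set $\overline v=F/u$. We also recall Douglas's theorem: on a circle and for continuous symbols, the essential spectrum of $A_P(f,g)$ is the range of $fg$ (see \cite[Theorem 4.3]{BBB}).

\subsection{Circles and the line}

Let $x=\gamma(0)$ for a closed geodesic of period $\ell$. Writing each frequency as $\eta+2\pi j/\ell$ with $j\in\Z$ and $0\leq\eta<2\pi/\ell$, we identify $L^2(\R)$ with $L^2(\R/\ell\Z)\otimes L^2([0,2\pi/\ell[)$. In this identification,
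\begin{equation}\label{floquet}
P=P\otimes1,\qquad f_x=f_\gamma\otimes1,\qquad A_x=A_\gamma\otimes1.
\end{equation}

Next, let $L_k\to\infty$ and $\T_k=\R/2L_k\Z$. We identify $\T_k$ with $[-L_k,L_k[$. We denote by $P_k$ its Hardy projection and by $R_k:L^2(\R)\to L^2(\T_k)$ the restriction.

\begin{lemma}\label{long}
i) For $u\in L^2(\R)$, we have $P_kR_ku-R_kPu\to0$.

ii) Let $\chi$ be continuous with compact support in $\R$. If $u_k\in L^2(\T_k)$ is bounded and $R_k^*u_k\to0$ weakly, then $[P_k,\chi]u_k\to0$ in norm.
\end{lemma}

\begin{proof}
In i), we may assume that $\widehat u\in C_0^\infty(\R\setminus\{0\})$. Then $u$ and $Pu$ are Schwartz functions, so their periodizations differ from their restrictions by $o(1)$. Since periodization intertwines $P$ and $P_k$, i) follows.

In ii), we may assume that $\chi$ is smooth. The kernel of the commutator on $[-L_k,L_k[^2$ is
\begin{equation*}
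\frac{\chi(s')-\chi(s)}{2L_k(1-e^{i\pi(s-s')/L_k})}.
\end{equation*}
It converges pointwise and is bounded by $C(1+|s|)^{-1}(1+|s'|)^{-1}$. Hence it converges in $L^2(\R^2)$ to the kernel of a compact operator, which gives ii).
\end{proof}

Suppose that $f_k,g_k$ are uniformly bounded real functions on $\T_k$, with $\inf_k\inf g_k>0$, which converge locally uniformly on $\R$ to $f_\infty,g_\infty$. By i) and polynomial approximation, we have for $u\in H^2(\R)$
\begin{equation}\label{transplant}
P_kR_ku-R_ku\to0\qquad\text{and}\qquad B_kP_kR_ku-P_kR_kB_\infty u\to0,
\end{equation}
where $B_k$ is any of $T(f_k)$, $T(g_k)$, $T(g_k)^{\pm1/2}$ and $A_{P_k}(f_k,g_k)$.

\subsection{The theorems of Egorov, Weyl and Bowen}

Let $\Psi$ be the norm closure of the classical pseudodifferential operators of order zero on $M$. It contains the multiplications by continuous functions. The principal symbol extends to a surjective $*$-homomorphism $\sym:\Psi\to C^0(SM)$ whose kernel consists of the compact operators. We identify $SM$ with the cosphere bundle by minus the Riemannian duality. With this sign, Egorov's theorem reads
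\begin{equation}\label{egorov}
e^{-it\Lambda}Be^{it\Lambda}\in\Psi\qquad\text{and}\qquad\sym(e^{-it\Lambda}Be^{it\Lambda})=\sym(B)\circ\phi_t
\end{equation}
for $B\in\Psi$ (see \cite{Ta}). This operator is norm continuous in $t$, because $[\Lambda,B]$ is bounded when $B$ is classical.

An Anosov flow has countably many closed orbits, so their union has Liouville measure zero. The two-term Weyl law (see \cite{DG} and \cite[Section 29.1]{Ho}) then gives
\begin{equation}\label{weyl}
\lim_{\omega\to+\infty}(2\pi)^d\omega^{1-d}\tr\big(B\chi(\omega-\Lambda)\big)=\int_{SM}\sym(B)\int_\R\chi
\end{equation}
for $\chi$ continuous with compact support and $B$ classical. By density, \eqref{weyl} holds for all $B\in\Psi$.

Finally, Anosov geodesic flows are topologically mixing. They therefore satisfy Bowen's specification theorem (see \cite{Bo} and \cite[Section 18.3]{KH}), which we use in the following form.

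\begin{theorem}[Bowen]\label{spec}
For each $\eps\in\,]0,1[$, there is $\tau\geq1$ with the following property. Given $L>0$, $K\geq1$ and $x_0,\ldots,x_{K-1}\in SM$, there is a closed geodesic $\gamma$ of period $\ell$ with $|\ell-K(L+\tau)|\leq\eps$ and
\begin{equation*}
\dist\big(\gamma(k(L+\tau)+t),\phi_tx_k\big)\leq\eps\qquad\text{for }0\leq t\leq L,\ 0\leq k<K.
\end{equation*}
\end{theorem}

In particular, closed geodesics are dense, and Douglas's theorem implies
\begin{equation}\label{bulk}
[\inf(fg),\sup(fg)]\subset\Sigma(f,g).
\end{equation}

\subsection{A Nehari theorem}

For $c,w\in C^0(SM)$ with $w>0$, set
\begin{equation*}
\delta(c,w)=\inf_{h\in\cA}\Big\Vert\frac{c-h}w\Big\Vert_\infty.
\end{equation*}
On one closed geodesic, Nehari's theorem computes the distance from $c_\gamma$ to the analytic functions. The next result says that a single continuous function is almost as good on all the geodesics at once. It is essential that the elements of $\cA$ have no frequency near zero, apart from one global constant.

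\begin{theorem}\label{nehari}
Let $M$ have Anosov geodesic flow. For $c,w\in C^0(SM)$ with $w>0$,
\begin{equation*}
\delta(c,w)=\sup_\gamma\ \sup\Big\{\Big|\int c_\gamma F\Big|;\ F\in H_0^1,\ \int w_\gamma|F|\leq1\Big\}.
\end{equation*}
\end{theorem}

The proof, given in Section \ref{s7}, does not use Sections \ref{s5} and \ref{s6}.

\section{Proof of Theorem \ref{t2}}\label{s5}

As explained in Section \ref{s41}, we assume that $g>0$. Since ii) trivially implies iii), three implications remain.

\subsection{From i) to ii)}\label{s51}

Our quasimodes will be Hilbert--Schmidt operators, on which $A_n$ acts by left multiplication. Fix a free ultrafilter $\mathcal U$ on $\N$. Let $\mathcal K$ be the Hilbert space of bounded sequences $(Y_n)$ of Hilbert--Schmidt operators on $L^2(M)$, with the norm $\lim_{\mathcal U}\Vert Y_n\Vert_{HS}$, modulo null sequences. A bounded sequence $(B_n)$ of operators acts on $\mathcal K$ by $[B_n](Y_n)=(B_nY_n)$, and this action is a $*$-homomorphism.

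\begin{lemma}\label{model}
There is an isometry $V:L^2(SM;L^2(\R))\to\mathcal K$ such that $[\Pi_n]V=VP$ and $[f]V=V\widetilde f$ for all $f\in C^0(M)$. Here $P$ acts on $L^2(\R)$ and $\widetilde f(x,s)=f_x(s)$.
\end{lemma}

\begin{proof}
Let $H_n=\omega_n-\Lambda$. For $B\in\Psi$ and $\chi$ continuous with compact support, associate to the function $W(x,\xi)=\sym(B)(x)\chi(\xi)$ the sequence
\begin{equation*}
W_n=(2\pi)^{d/2}\omega_n^{(1-d)/2}B\chi(H_n),\qquad n\geq1.
\end{equation*}
By \eqref{weyl}, this preserves scalar products in the limit. It therefore extends to an isometry from $L^2(SM\times\R)$ into $\mathcal K$. Under this isometry, $[f]$ corresponds to the multiplication by $f(x)$. By \eqref{egorov}, $[e^{itH_n}]$ corresponds to $W\mapsto e^{it\xi}W(\phi_tx,\xi)$. We now identify $W$ with
\begin{equation*}
(x,s)\longmapsto(2\pi)^{-1/2}\int e^{is\xi}W(\phi_sx,\xi)\,d\xi,
\end{equation*}
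which is a unitary change of variables. We obtain an isometry $V$ with $[f]V=V\widetilde f$ and $[e^{itH_n}]V=Ve^{itD}$, where $D=-i\partial_s$.

Let $W$ be a finite sum of the above elementary functions, and let $W_n$ be the corresponding sum. By \eqref{weyl} and L\'evy's theorem, the spectral measure $m_n$ of $H_n$ at $W_n$ converges weakly to the spectral measure $m$ of $D$ at $W$. A bounded continuous function $\theta$ is a locally uniform limit of uniformly bounded trigonometric polynomials. It follows that $[\theta(H_n)]VW=V\theta(D)W$. Take $0\leq\theta\leq1$ with $\theta=0$ on $]-\infty,-\eps]$ and $\theta=1$ on $[\eps,+\infty[$. As $\Pi_n$ and $H_n$ are both diagonal in the basis $(e_j)$,
\begin{equation*}
\limsup_{n\to\infty}\Vert(\Pi_n-\theta(H_n))W_n\Vert_{HS}^2\leq\limsup_{n\to\infty}m_n([-\eps,\eps])\leq m([-\eps,\eps]).
\end{equation*}
The measure $m$ has no atom. Letting $\eps\to0$, we get $[\Pi_n]VW=VPW$, and the lemma follows by density.
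\end{proof}

Suppose that ii) fails. Then $\dist(\lambda,\sigma(A_n))\geq\eta>0$ for infinitely many $n$, and we choose $\mathcal U$ containing this set of integers. By Lemma \ref{model}, for $k\in L^2(SM)$ and $u\in H^2(\R)$,
\begin{equation*}
\int_{SM}|k(x)|^2\Vert(A_x-\lambda)u\Vert^2dx=\big\Vert[A_n-\lambda\Pi_n]V(k\otimes u)\big\Vert^2\geq\eta^2\Vert k\Vert^2\Vert u\Vert^2.
\end{equation*}
The map $x\mapsto A_xu$ is continuous, so $\Vert(A_x-\lambda)u\Vert\geq\eta\Vert u\Vert$ for every $x\in SM$. By \eqref{floquet}, $\dist(\lambda,\sigma(A_\gamma))\geq\eta$ for every closed geodesic. Thus i) fails.

\subsection{From iii) to iv)}\label{s52}

\begin{lemma}\label{upper}
For $a,b,c\in C^0(M)$ with $a,b>0$, we have $\limsup_{n\to\infty}\kappa_{\Pi_n}(c;a,b)\leq\delta(c,\sqrt{ab})$.
\end{lemma}

\begin{proof}
Let $k_\rho$ be as in \eqref{defA} and take $B\in\Psi$ with symbol $k$. By \eqref{egorov}, the operator $B_\rho=\int\rho(t)e^{-it\Lambda}Be^{it\Lambda}dt$ belongs to $\Psi$ and has symbol $k_\rho$. Moreover
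\begin{equation*}
\langle B_\rho e_i,e_j\rangle=\widehat\rho(\omega_j-\omega_i)\langle Be_i,e_j\rangle
\end{equation*}
vanishes unless $\omega_j<\omega_i$. Consequently, each $h\in\cA$ is the symbol of some $K\in\Psi$ which leaves every $\ran\Pi_n$ invariant. For $u\in\ran\Pi_n$ and $v\in\ker\Pi_n$, we then have
\begin{equation*}
\langle cu,v\rangle=\langle(c-K)u,v\rangle=\langle Ga^{1/2}u,b^{1/2}v\rangle,\qquad G=b^{-1/2}(c-K)a^{-1/2}.
\end{equation*}
Given $\eps>0$, we can write $G=G'+C$ with $C$ compact and $\Vert G'\Vert\leq\Vert\sym(G)\Vert_\infty+\eps$. The contribution of $C$ tends to zero, because $\Vert(1-\Pi_n)b^{1/2}C\Vert\to0$. Since $\sym(G)=(c-h)/\sqrt{ab}$, the lemma is proved.
\end{proof}

Replacing $f$ by $-f$ exchanges the two ends of the spectrum. So it suffices to show that
\begin{equation}\label{limsup}
\limsup_{n\to\infty}\lambda_{\max}^n(f,g)\leq\lambda_{\max}(f,g).
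\end{equation}
If $\sup(fg)\leq0$, this follows from Lemma \ref{hankel} i) and \eqref{bulk}. Otherwise $\lambda_{\max}(f,g)\geq\sup(fg)>0$. Let $\lambda>\lambda_{\max}(f,g)$, $a=\lambda/g-f$ and $b=\lambda/g$. For $\eps>0$ small, we still have $\lambda>\lambda_{\max}(f+\eps,g)$ and $a>\eps$. Lemma \ref{hankel} ii) gives $\kappa_P(b_\gamma;a_\gamma-\eps,b_\gamma)\leq1$ for every $\gamma$. By \eqref{fact} and Theorem \ref{nehari}, $\delta(b,\sqrt{(a-\eps)b})\leq1$, and hence
\begin{equation}\label{strict}
\delta(b,\sqrt{ab})<1.
\end{equation}
By Lemma \ref{upper}, $\kappa_{\Pi_n}(b;a,b)\leq1$ for large $n$. Applying Lemma \ref{hankel} ii) again, we get $A_n\leq\lambda$. This proves \eqref{limsup}.

\subsection{From iv) to i)}

We must prove that $\Sigma(f,g)$ has no gap. In view of \eqref{bulk} and of the symmetry $f\to-f$, we assume that
\begin{equation}\label{gap}
I=[\alpha,\beta]\ \text{ is disjoint from }\Sigma(f,g),\qquad\sup(fg)<\alpha<\beta<\lambda_{\max}(f,g),
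\end{equation}
and we look for a contradiction.

Let $\iota x=-x$ on $SM$. Then $\iota\phi_t=\phi_{-t}\iota$, and $f,g$ are invariant under $\iota$. For $x\in SM$ and $L>0$, consider the closed curve which follows the geodesic of $x$ during the time $L$ and then comes back. In other words, let $A_{x,L}$ be the operator $A_P$ on the circle $\R/2L\Z$ with the symbols
\begin{equation}\label{uturn}
f(\phi_{|s|}x)\quad\text{and}\quad g(\phi_{|s|}x),\qquad|s|\leq L.
\end{equation}
The curve has two turning points, $s=0$ and $s=L$. Seen from the second one, the symbols are again given by \eqref{uturn}, with $\iota\phi_Lx$ in place of $x$. We denote by $A_{x,\infty}$ the operator on $H^2(\R)$ with the symbols \eqref{uturn} on the whole line.

Fix a continuous function $\theta:\R\to[0,1]$ equal to $0$ near $]-\infty,\alpha]$ and to $1$ near $[\beta,+\infty[$. Set
\begin{equation*}
\cN(x,L)=\tr\theta(A_{x,L})\geq0.
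\end{equation*}
This number is finite, because the essential spectrum of $A_{x,L}$ lies in $]-\infty,\sup(fg)]$. After rescaling to a fixed circle, $A_{x,L}$ is norm continuous in $(x,L)$. By the min-max principle, $\cN$ is continuous.

\subsubsection{Localization at the turning points}

\begin{lemma}\label{edge}
For each $y\in SM$, the spectrum of $A_{y,\infty}$ in $I$ consists of finitely many eigenvalues of finite multiplicity. Let $\Xi(y)$ be the product of $e^{2\pi i\theta(\lambda)}$ over these eigenvalues, counted with multiplicity. If $L_k\to\infty$, $x_k\to y$ and $\iota\phi_{L_k}x_k\to y'$, then
\begin{equation*}
e^{2\pi i\cN(x_k,L_k)}\longrightarrow\Xi(y)\Xi(y').
\end{equation*}
\end{lemma}

\begin{proof}
By topological mixing, every pair $(y,y')$ is the limit of such a sequence. We fix one. Let $f_k,g_k$ be the symbols of $B_k=A_{x_k,L_k}$, and let $B=A_{y,\infty}\oplus A_{y',\infty}$ on $\mathcal H=H^2(\R)\oplus H^2(\R)$. Define $V_k:\mathcal H\to H^2(\T_k)$ by
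\begin{equation*}
V_k(u,u')=P_kR_ku+(P_kR_ku')(\cdot-L_k).
\end{equation*}
The two terms are asymptotically orthogonal. By \eqref{transplant}, for $u,v\in\mathcal H$,
\begin{equation}\label{quasi}
\langle V_ku,V_kv\rangle\to\langle u,v\rangle\qquad\text{and}\qquad B_kV_ku-V_kBu\to0.
\end{equation}
We say that a bounded sequence $u_k\in H^2(\T_k)$ \emph{escapes} if $V_k^*u_k\to0$ weakly. By Lemma \ref{long} i), this means that $u_k$ and $u_k(\cdot+L_k)$ tend weakly to $0$ in $L^2(\R)$. By \eqref{transplant}, this property is preserved by $T(g_k)$ and by $T(g_k)^{-1/2}$. The main point is the following claim, which also holds along subsequences:
\begin{equation}\label{claim}
\text{if $u_k$ escapes, $\lambda\in I$ and $(B_k-\lambda)u_k\to0$, then $u_k\to0$.}
\end{equation}

To prove it, we replace $u_k$ by $T(g_k)^{-1/2}u_k$ and we set $v_k=T(g_k)u_k$. Both sequences escape, and $T(f_k)v_k-\lambda u_k\to0$. Let $\chi$ be continuous with compact support. The functions $\chi g_k$ converge uniformly, so two applications of Lemma \ref{long} ii) give
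\begin{equation*}
\chi v_k=\chi P_kg_ku_k=P_k\chi g_ku_k+o(1)=\chi g_ku_k+o(1).
\end{equation*}
In the same way $\chi T(f_k)v_k=\chi f_kv_k+o(1)$. Thus $\chi(f_kg_k-\lambda)u_k\to0$. Since $\lambda>\sup(fg)$, both $u_k$ and $v_k$ tend to $0$ in norm on every bounded neighborhood of $s=0$. The same holds around $s=L_k$.

Now fix $\eps>0$. We apply Theorem \ref{spec} to the two segments of length $L_k-\tau$ issued from $x_k$ and $\iota\phi_{L_k}x_k$. We obtain a closed geodesic whose period is within $\eps$ of $2L_k$, and we parametrize it linearly by $\T_k$. Let $f_k^\sharp,g_k^\sharp$ be the corresponding symbols. Outside the $\tau$-neighborhoods of the turning points, they differ from $f_k,g_k$ by at most $r(\eps)$, where $r(\eps)\to0$ as $\eps\to0$ and $r$ does not depend on $k$. Hence
\begin{equation*}
\big(T(f_k^\sharp)T(g_k^\sharp)-\lambda\big)u_k=T(f_k^\sharp)T(g_k^\sharp-g_k)u_k+T(f_k^\sharp-f_k)v_k+o(1)=O(r(\eps))+o(1).
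\end{equation*}
By \eqref{gap}, the norm of the left-hand side is at least $\dist(I,\Sigma(f,g))(\min g/\max g)^{1/2}\Vert u_k\Vert$. As $\eps$ is arbitrary, \eqref{claim} follows.

Suppose that some $\lambda\in I$ is in the essential spectrum of $B$. There is then an orthonormal sequence $(w_m)$ with $(B-\lambda)w_m\to0$. If $m(k)\to\infty$ slowly enough, \eqref{quasi} shows that $V_kw_{m(k)}$ contradicts \eqref{claim}. This proves the first assertion of the lemma.

By \eqref{quasi}, an eigenvalue of $B$ in $I$ of multiplicity $m$ is the limit of at least $m$ eigenvalues of $B_k$. Conversely, let $u_k$ be normalized eigenvectors of $B_k$ whose eigenvalues tend to $\lambda\in I$ along a subsequence. After extraction, $V_k^*u_k$ has a weak limit $u$, and \eqref{quasi} gives $Bu=\lambda u$. Then \eqref{claim} applies to $u_k-V_ku$, which therefore tends to $0$. It follows that orthonormal families of such eigenvectors yield orthonormal families of eigenvectors of $B$. So the eigenvalues of $B_k$ in the interior of $I$ converge to those of $B$, with multiplicities. Since $e^{2\pi i\theta}=1$ outside a compact subset of $]\alpha,\beta[$, the lemma follows.
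\end{proof}

The function $\Xi$ is continuous. Indeed, let $y_m\to y$ and fix $y'$. By mixing and Lemma \ref{edge}, there are $x_m$ and $L_m\geq m$ such that $(x_m,\iota\phi_{L_m}x_m)$ is within $1/m$ of $(y_m,y')$ and $e^{2\pi i\cN(x_m,L_m)}$ is within $1/m$ of $\Xi(y_m)\Xi(y')$. The lemma, applied to this sequence, gives $\Xi(y_m)\to\Xi(y)$. By compactness of $SM$, there is then $L_0$ such that
\begin{equation}\label{phase}
\big|e^{2\pi i\cN(x,L)}-\Xi(x)\Xi(\iota\phi_Lx)\big|<1\qquad\text{for all }x\in SM\text{ and }L\geq L_0.
\end{equation}

\subsubsection{A winding number}

By \eqref{gap}, there is a closed geodesic $\gamma$ such that $A_\gamma$ has an eigenvalue $\lambda^*>\beta$. Let $x=\gamma(0)$ and let $\ell$ be twice the period of $\gamma$. Over $\R/\ell\Z$, the normal bundle of the geodesic is orientable, hence trivial. Since $d\geq2$, it has a unit section $\mathbf n$. The loops $\cos(a)\gamma+\sin(a)\mathbf n$, for $0\leq a\leq\pi$, form a homotopy in $SM$ from $\gamma$ to $\iota\gamma$. So the maps $s\mapsto\Xi(\phi_sx)$ and $s\mapsto\Xi(\iota\phi_sx)$ have the same winding number $p$ on $\R/\ell\Z$.

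By \eqref{phase} and the continuity of $\cN$, the function $L\mapsto2\pi\cN(x,L)$ stays at bounded distance from a continuous argument of $L\mapsto\Xi(\iota\phi_Lx)$ on $[L_0,+\infty[$. The same is true with $\iota x$ in place of $x$, and $\iota\phi_L\iota x=\phi_{-L}x$. Thus, as $m\to\infty$,
\begin{equation*}
\cN(x,m\ell)=mp+O(1)\qquad\text{and}\qquad\cN(\iota x,m\ell)=-mp+O(1).
\end{equation*}
Since $\cN\geq0$, we get $p=0$, and $\cN(x,m\ell)$ is bounded.

On the other hand, $\lambda^*$ is an eigenvalue of $A_x$ of infinite multiplicity by \eqref{floquet}. Seen from the point $s=m\ell$, the symbols of $A_{x,2m\ell}$ coincide with $f_x,g_x$ on $[-m\ell,m\ell]$. By \eqref{transplant}, the number of eigenvalues of $A_{x,2m\ell}$ larger than $\beta$ tends to infinity. Hence $\cN(x,2m\ell)\to\infty$. This contradiction ends the proof of Theorem \ref{t2}.

\section{Proof of the other results}\label{s6}

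\subsection{Proof of Theorems \ref{t1} and \ref{t3}}

The maximum and the minimum of a compact set are continuous for the Hausdorff metric, so Theorem \ref{t2} implies Theorem \ref{t1}.

We turn to Theorem \ref{t3}. With $a=\lambda/g-f$ and $b=\lambda/g$, the inequality $|1-gh|^2\leq1-fg/\lambda$ reads $|b-\lambda h|^2\leq ab$. If $\lambda>\lambda_{\max}(f,g)$, it has a solution $h\in\cA$ by \eqref{strict}. Conversely, if it has a solution, then $a\geq0$ and $\delta(b,\sqrt{(a+\eps)b})\leq1$ for all $\eps>0$. Theorem \ref{nehari}, \eqref{fact} and Lemma \ref{hankel} give $\lambda_{\max}(f-\eps,g)\leq\lambda$. It remains to let $\eps\to0$.

\subsection{Proof of Corollary \ref{c1}}

For real $f$, we have $\Vert[\Pi_n,f]\Vert=\Vert(1-\Pi_n)f\Pi_n\Vert=\kappa_{\Pi_n}(f;1,1)$. The upper bound follows from Lemma \ref{upper}, Theorem \ref{nehari} and \eqref{fact}. As in Section \ref{s51}, Lemma \ref{model} gives $\lim_{\mathcal U}\Vert(1-\Pi_n)f\Pi_n\Vert\geq\Vert(1-P)f_xP\Vert$ for every $\mathcal U$ and every $x$. With \eqref{floquet}, this is the lower bound.

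For any projection $Q$, we have $\Vert Q\Vert^2_{L^2(g)}=\Vert g^{1/2}Qg^{-1/2}\Vert^2=\max\sigma(A_Q(1/g,g))$. So the second limit is Theorem \ref{t1} for $f=1/g$.

\subsection{Proof of Example \ref{ex1}}

Lemma \ref{hankel} i), applied to $-1/g$, and \eqref{bulk} give $\lambda_{\min}=1$. The choice $h=1/2$ in Theorem \ref{t3} gives $\lambda_{\max}\leq4/3$. Conversely, suppose that $|1-gh|\leq r$ with $h\in\cA$. The function $h$ has the same mean $h_0$ on all closed geodesics. Averaging on the two given ones, we get $|1-h_0|\leq r$ and $|1-3h_0|\leq r$. Then $2=|3(1-h_0)-(1-3h_0)|\leq4r$. Thus $1-1/\lambda\geq1/4$ for every admissible $\lambda$ in Theorem \ref{t3}, and $\lambda_{\max}=4/3$. We conclude with Theorem \ref{t2}.

\subsection{Proof of Example \ref{ex2}}

The space of the functions $\psi(r)e^{im\vartheta}$ is invariant under $\Delta$, $f$ and $g$. On it, $-\Delta$ is a periodic Sturm--Liouville operator with potential $m^2/(1+\cos^2r)$. Its lowest eigenvalue $E_m$ is simple, with a positive normalized eigenfunction $\psi_m$, which is therefore $\pi$-periodic. Test functions give $E_m=m^2/2+o(m^2)$. So $\psi_m^2$ concentrates at the minima $r=0$ and $r=\pi$ of the potential, with equal weights. Let $n$ be the last index with $\omega_n^2=E_m$. On this space, $\Pi_n$ is the projection on $\psi_me^{im\vartheta}$. Hence $T_n(f)T_n(g)$ has the eigenvalue
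\begin{equation*}
\langle f\psi_m,\psi_m\rangle\langle g\psi_m,\psi_m\rangle\longrightarrow\frac{1/3+1}2\cdot\frac{3+1}2=\frac43.
\end{equation*}

We now show that there is $\eta<1/2$ such that, for every $x$, some $h\in H^\infty(\R)$ satisfies $|1-g_xh|\leq\eta$. Along a geodesic, Clairaut's relation gives $\dot r^2=1-C^2/(1+\cos^2r)$ for a constant $C$. If $C^2\geq1$, then $\cos r$ does not change sign. So $g_x$ takes its values in $[1,2]$ or in $[2,3]$, and a constant $h$ gives $|1-g_xh|\leq1/3$.

If $C^2<1$, then $r$ is strictly monotone and $\dot r^2\geq\frac12\cos^2r$. The function $\varphi(s)=\cos r(s)$ is periodic with mean zero, the integral of $|\varphi|$ over a period is at most $2\sqrt2\pi$, and $|\varphi'|\leq1$. Thus $\varphi$ has a uniformly bounded primitive. Splitting the Hilbert transform at distance $1$ and integrating by parts in the far region, we see that the conjugate function $\widetilde\varphi$ is bounded by an absolute constant $C_1$. For $h=\frac12(1-\eps(\varphi+i\widetilde\varphi))$ and a small fixed $\eps>0$,
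\begin{equation*}
4|1-g_xh|^2=\varphi^2(1-\eps g_x)^2+\eps^2g_x^2\widetilde\varphi^{\,2}\leq(1-\eps)^2+9C_1^2\eps^2<1.
\end{equation*}
This proves the existence of $\eta$.

Let $\lambda=(1-\eta^2)^{-1}<4/3$, $a=(\lambda-1)/g_x$ and $b=\lambda/g_x$. Then $|b-\lambda h|\leq\sqrt{ab}$, and $\langle hu,v\rangle=0$ for $u\in H^2$ and $v\perp H^2$. So $\kappa_P(b;a,b)\leq1$, and $A_x\leq\lambda$ by Lemma \ref{hankel}. The last inequality of the example is \eqref{floquet}.

\section{Proof of the Nehari theorem}\label{s7}

If $h\in\cA$ and $F\in H_0^1$, then $\int h_\gamma F=0$. So $\delta(c,w)$ is at least the supremum in Theorem \ref{nehari}. For the converse, let $0<\alpha<\delta(c,w)$ and set
\begin{equation*}
q(x,z)=\re(c(x)z)-\alpha w(x)|z|.
\end{equation*}
This function is positively homogeneous in $z$, and Lipschitz in $z$ with constant $C_0=\Vert c\Vert_\infty+\alpha\Vert w\Vert_\infty$. We have to find a closed geodesic $\gamma$ and $F\in H_0^1$ such that
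\begin{equation}\label{goal}
\int q(\gamma(t),F(t))\,dt>0.
\end{equation}
By the Hahn--Banach theorem, there is a complex measure $\nu$ on $SM$ which annihilates $\cA$ and satisfies
\begin{equation*}
\cL(\nu):=\re\int c\,d\nu-\alpha\int w\,d|\nu|>0.
\end{equation*}

For a complex measure $\mu$, let $\Vert\mu\Vert$ be its total variation, $\mu^t(E)=\mu(\phi_tE)$ and $\rho*\mu=\int\rho(t)\mu^{-t}dt$. Then $\int k\,d(\rho*\mu)=\int k_\rho\,d\mu$. Since $\nu$ annihilates $\cA$, we have $\nu(SM)=0$, and $\rho*\nu=0$ whenever $\widehat\rho\in C_0^\infty(]-\infty,0[)$. Thus, for each Borel set $E$, the bounded function $t\mapsto\nu^t(E)$ has its frequencies in $[0,+\infty[$.

\subsection{Separation of the zero frequency}

The first step is a mean ergodic theorem in total variation. It relies on the complex uniform convexity of $L^1$, in a form which goes back to Haagerup and Pisier \cite{HP}. Let $p_y(t)=\frac1\pi\frac y{t^2+y^2}$ and $\nu_y=p_y*\nu$.

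\begin{lemma}\label{ergodic}
As $y\to+\infty$, the measure $\nu_y$ converges in norm to an invariant measure $\nu_\infty$, and $\nu_\infty(SM)=0$.
\end{lemma}

\begin{proof}
For $F$ in the Hardy space $H^1$ of the disc, we have
\begin{equation}\label{convex}
\Vert F-F(0)\Vert_1^2\leq4\Vert F\Vert_1\big(\Vert F\Vert_1-|F(0)|\big).
\end{equation}
Indeed, write $F=uv$ with $u,v\in H^2$ and $\Vert u\Vert_2^2=\Vert v\Vert_2^2=\Vert F\Vert_1$. Then $F-F(0)=(u-u(0))v+u(0)(v-v(0))$ and $\Vert u-u(0)\Vert_2^2+\Vert v-v(0)\Vert_2^2\leq2\Vert F\Vert_1-2|F(0)|$, which gives \eqref{convex}.

For each Borel set $E$, the function $t+iy\mapsto\nu_y^t(E)$ is bounded and holomorphic. We transfer \eqref{convex} to the half-plane above height $y$, with base point $i(y+r)$. We sum the square roots over a finite partition $\mathcal E$ of $SM$ and use the Cauchy--Schwarz inequality. This gives
\begin{equation*}
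\int p_r(t)\sum_{E\in\mathcal E}|\nu_y^t(E)-\nu_{y+r}(E)|\,dt\leq2\Vert\nu\Vert^{1/2}\Big(\Vert\nu_y\Vert-\sum_{E\in\mathcal E}|\nu_{y+r}(E)|\Big)^{1/2}.
\end{equation*}
Along a refining sequence of partitions whose mesh tends to zero, these sums increase to the total variations. Moreover $\Vert\nu_y^t-\nu_{y+r}\Vert=\Vert\nu_y-\nu_{y+r}^{-t}\Vert$ and $\int p_r(t)\nu_{y+r}^{-t}dt=\nu_{y+2r}$. Therefore
\begin{equation*}
\Vert\nu_y-\nu_{y+2r}\Vert\leq2\Vert\nu\Vert^{1/2}\big(\Vert\nu_y\Vert-\Vert\nu_{y+r}\Vert\big)^{1/2}.
\end{equation*}
Since $\Vert\nu_y\Vert$ is non-increasing in $y$, the family $(\nu_y)$ is Cauchy. Its limit is invariant because $\Vert p_y(\cdot+t)-p_y\Vert_1\to0$ for each $t$. Finally, $\nu_y(SM)=\nu(SM)=0$.
\end{proof}

Let $\rho$ be a Schwartz function with $\widehat\rho=1$ on $[-1,1]$, and let $\rho_\beta(t)=\beta\rho(\beta t)$. We have
\begin{equation*}
\Vert\rho_\beta*\nu-\nu_\infty\Vert\leq\Vert\rho\Vert_1\Vert\nu_y-\nu_\infty\Vert+\Vert\rho-\rho*p_{\beta y}\Vert_1\Vert\nu\Vert.
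\end{equation*}
Letting $\beta\to0$ and then $y\to\infty$, we see that $\rho_\beta*\nu\to\nu_\infty$ in norm. Put $\mu=\nu-\rho_\beta*\nu$. Since $\cL$ is norm continuous, we can fix $\beta>0$ with $\cL(\nu_\infty+\mu)>0$. After renaming and multiplying by a positive constant, we may thus assume that
\begin{equation}\label{split}
\nu=\nu_\infty+\mu,\qquad\cL(\nu)=1,\qquad t\mapsto\mu^t(E)\text{ has its frequencies in }[\beta,+\infty[
\end{equation}
for every Borel set $E$.

\subsection{Reduction to finitely many orbit segments}

We choose the parameters in the following order. Let $m=\Vert\nu_\infty\Vert+\Vert\mu\Vert+1$. Take $\eps\in\,]0,1[$ such that
\begin{equation}\label{modulus}
|q(x,z)-q(x',z)|\leq\frac{|z|}{10m}\qquad\text{if }\dist(x,x')\leq\eps,
\end{equation}
and let $\tau$ be given by Theorem \ref{spec}. Take a function $\chi$ with $\widehat\chi\in C_0^\infty(\R)$ and $C_0m\Vert\chi-\mathbf 1_{[0,1]}\Vert_1\leq1/10$. Take $L\geq10C_0m\tau$ so large that $\chi(\cdot/L)$ has its frequencies in $[-\beta/2,\beta/2]$. Finally, take a Borel partition $E_1,\ldots,E_N$ of $SM$ with $N\geq3$, and points $x_j\in E_j$, such that $\dist(\phi_tx,\phi_tx_j)\leq\eps$ for $x\in E_j$ and $0\leq t\leq L$.

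Set $z_j=\nu_\infty(E_j)$ and $F_j(t)=\mu^t(E_j)$. Then
\begin{equation*}
\sum_jz_j=0,\qquad\sum_j|F_j(t)|\leq\Vert\mu\Vert,\qquad z_j+F_j(t)=\nu(\phi_tE_j).
\end{equation*}
From \eqref{modulus} and $|\nu(\phi_tE_j)|\leq|\nu|(\phi_tE_j)$, we get $\sum_jq(\phi_tx_j,z_j+F_j(t))\geq\cL(\nu)-1/10$ for $0\leq t\leq L$. Since $N\geq3$, we can move the $z_j$ slightly, keeping their sum equal to zero, so that any two of them are linearly independent over $\R$. If the change is small enough, we still have, for $0\leq t\leq L$,
\begin{equation}\label{cells}
\sum_jq\big(\phi_tx_j,z_j+F_j(t)\big)\geq\frac8{10}\qquad\text{and}\qquad\sum_j\big(|z_j|+|F_j(t)|\big)\leq m.
\end{equation}
By \eqref{split}, the functions $\Phi_j=\chi(\cdot/L)F_j$ are integrable on $\R$ and have their frequencies in $[\beta/2,+\infty[$. Moreover,
\begin{equation}\label{window}
\sum_j\Vert\Phi_j-\mathbf 1_{[0,L]}F_j\Vert_1\leq\frac L{10C_0}.
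\end{equation}

\subsection{Gluing along a convex polygon}

The functions $\Phi_j$ are analytic one by one. The constants $z_j$, in contrast, have to compensate each other. Ordered by increasing argument, they are the successive sides of a positively oriented convex polygon, since their sum is zero. Let $G$ be a conformal map from the unit disc onto this polygon. It extends to a homeomorphism of the boundaries. As the polygon is rectifiable, $G'\in H^1$ and $G$ is absolutely continuous on the circle (see \cite[Theorems 3.11 and 3.12]{Du}). Hence
\begin{equation*}
S(\vartheta)=\frac d{d\vartheta}G(e^{2\pi i\vartheta})\in H_0^1(\R/\Z).
\end{equation*}
Let $I_j$ be the half-open arc sent onto the side $z_j$. There is an integrable function $s\geq0$ on $\R/\Z$ such that
\begin{equation*}
S=z_js\ \text{ on }I_j\qquad\text{and}\qquad\int_{I_j}s=1.
\end{equation*}

Let $K$ be a large integer. For $0\leq k<K$, let $j(k)$ be the index with $k/K\in I_{j(k)}$, and let $s_k$ be the integral of $s$ on $[k/K,(k+1)/K[$. Let $S_K$ be the step function equal to $Ks_kz_{j(k)}$ on this interval. As $K\to\infty$,
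\begin{equation}\label{steps}
\Vert S_K-S\Vert_1\longrightarrow0\qquad\text{and}\qquad\sum_{k:\,j(k)=j}s_k\longrightarrow1\quad\text{for each }j.
\end{equation}
Apply Theorem \ref{spec} to the points $x_{j(0)},\ldots,x_{j(K-1)}$. Let $\gamma$ be the resulting closed geodesic, $\ell$ its period, and $t_k=k(L+\tau)$. On $\R/\ell\Z$, define
\begin{equation*}
F(t)=\frac1KS\Big(\frac t\ell\Big)+\sum_{k=0}^{K-1}s_k\sum_{i\in\Z}\Phi_{j(k)}(t-t_k+i\ell).
\end{equation*}
Each term has strictly positive frequencies, so $F\in H_0^1$. We compare $F$ with the function $F^\sharp$ which equals $s_k(z_{j(k)}+F_{j(k)}(t-t_k))$ on $[t_k,t_k+L]$ and vanishes elsewhere.

Since $\ell/K\to L+\tau$, it follows from \eqref{steps} and from the continuity of dilations in $L^1$ that the first term of $F$ is at $L^1$ distance $o(1)$ from the function equal to $s_kz_{j(k)}$ on $[t_k,t_{k+1}[$. The part of this function carried by the intervals $[t_k+L,t_{k+1}[$ has norm at most $m\tau+o(1)$. Using \eqref{window} and \eqref{steps} for the second term of $F$, we get
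\begin{equation*}
\limsup_{K\to\infty}C_0\Vert F-F^\sharp\Vert_1\leq C_0m\tau+\frac L{10}\leq\frac{2L}{10}.
\end{equation*}
On the other hand, the homogeneity of $q$, the shadowing property and \eqref{modulus} give
\begin{equation*}
\int q(\gamma,F^\sharp)\,dt\geq\sum_j\Big(\sum_{k:\,j(k)=j}s_k\Big)\int_0^L\Big(q\big(\phi_tx_j,z_j+F_j(t)\big)-\frac{|z_j+F_j(t)|}{10m}\Big)dt.
\end{equation*}
By \eqref{steps} and \eqref{cells}, the right-hand side has a limit which is at least $7L/10$. Therefore
\begin{equation*}
\liminf_{K\to\infty}\int q(\gamma(t),F(t))\,dt\geq\frac L2,
\end{equation*}
and \eqref{goal} holds for $K$ large. Theorem \ref{nehari} is proved.

\end{document}
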